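# Private continual counting with sublogarithmic error on sparse streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a power of $\log\log T$, the error at a fixed round of $(\epsilon,\delta)$-differentially private counting on sparse streams of length $T$. The largest error over all rounds is known to be $\Omega(\log T)$ even with only $\log T$ events. A fixed round turns out to be easier. Write $L=\log T$, $\lambda=\log(1/\delta)$ and $b=\log(1/\beta)$. For streams with at most $n\le e^{\sqrt L}$ events, the optimal error with failure probability $\beta\le1/16$ is
$$
\widetilde\Theta\Big(\min\Big\{n,\ \frac{L^{2/3}b^{1/3}+\sqrt{L\lambda b}}{\epsilon}\Big\}\Big),
$$
provided $\delta\le\min\{\beta,(\epsilon/L)^3\}$ and $\lambda b\le L$. For fixed $\epsilon$, $n=\log T$ and $\delta=n^{-4}$, the optimal root mean squared error is $\Theta((\log T)^{2/3})$.

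We also prove two results on private online learning at $\delta=1/\log T$. Against oblivious adversaries, the optimal mistake bound for point functions on $N$ elements is $\Theta((\log T)^{2/3}(\log N)^{1/3})$, until $\log N$ is nearly $\log T$. Against adaptive adversaries, three elements already force $\Omega(\log T)$ mistakes.

## 1 Introduction

A continual counter reads bits $x_1,\ldots,x_T$ and estimates each prefix sum as the bits arrive. Under differential privacy, the estimates together must hide every single *event*, that is, every round with $x_t=1$. The binary tree mechanism does this with error polylogarithmic in $T$ [DNPR10, CSS11]. On dense streams and for fixed privacy parameters, the optimal root mean squared error is $\Theta(\log T)$ [HUU23].

**Sparse streams.** Often $T$ measures the resolution of a clock, and the number $n$ of events is much smaller. The largest error over all rounds can then be reduced to $O(\log T+\operatorname{polylog}n)$ [DNRR15], and it must be $\Omega(\min\{n,\log T\})$ [CLNSS24]. This lower bound needs all $T$ estimates to be accurate together. It does not apply to the mean squared error, or to a confidence interval for one estimate.

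> **Question.** How accurate can a private counter be at a given round of a sparse stream?

Our starting point is Sanyal's lower bound of $\Omega((\log T)^{2/3})$ mistakes for private online learning [San26]. That work leaves a gap to the known $O(\log T)$ upper bound and asks whether a better adversary can close it. We show that the exponent $2/3$ is attainable, even for the harder task of counting. Throughout,
$$
L=\log T,\qquad\lambda=\log(1/\delta),\qquad b=\log(1/\beta).
$$
We assume that $0<\epsilon\le1$, that $0<\beta\le1/16$, and that $T$ exceeds an absolute constant.

> **Theorem 1.** Let $\delta\le\epsilon/L$ and $\lambda b\le L$. There is an $(\epsilon,\delta)$-private counter whose error, at any fixed round of any stream with at most $n$ events, is
> $$O\Big(\frac{L^{2/3}b^{1/3}+\sqrt{L\lambda b}\,\log^4L+\sqrt{\lambda b}\,\log(2n)}{\epsilon}\Big)$$
> with probability at least $1-\beta$. For $\beta=1/16$, the same expression bounds its root mean squared error.

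To our knowledge, this is the first counter with error $o(\log T)$ on streams with $\log T$ events when $\delta$ is much smaller than $1/n$. Both terms involving the horizon are necessary.

> **Theorem 2.** Let $\delta\le\min\{\beta,(\epsilon/L)^3\}$ and $\lambda b\le L$. Suppose an $(\epsilon,\delta)$-private counter has error at most $\alpha$ with probability $1-\beta$, at every fixed round of every stream with at most $n$ events. Then
> $$\alpha=\Omega\Big(\min\Big\{n,\ \frac{L^{2/3}b^{1/3}+\sqrt{L\lambda b}}{\epsilon}\Big\}\Big).$$

Always reporting zero has error at most $n$. Thus, for $n\le e^{\sqrt L}$, the two theorems match up to a factor $\log^4L$. They match up to a constant when $\lambda^3b\le L/\log^{24}L$. At the boundary $\lambda b=L$, the lower bound reaches the familiar $\min\{n,L/\epsilon\}$. By Chebyshev's inequality, Theorem 2 with $\beta=1/16$ also bounds the root mean squared error.

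| Result | Error measure | Bound |
|---|---|---|
| [DNRR15] | all rounds together | $O(\log T)$ |
| [CLNSS24] | all rounds together | $\Omega(\log T)$ |
| [HUU23] | one round | $\Omega(\log\log T)$ |
| [San26], through learning | one round | $\Omega((\log T)^{2/3})$ |
| Theorem 1 | one round | $O((\log T)^{2/3})$ |

*Table 1. Counting with $n=\log T$ events, small constant $\epsilon$ and $\delta=n^{-4}$. The one-round entries concern root mean squared error.*

**Private online learning.** Let $\mathrm{POINT}_N$ be the class of point functions on $N$ elements. For $\delta$ of order $1/\log T$, private learners make $\Omega((\log T)^{2/3})$ mistakes when $N=3$ [San26] and $\Omega(\log T)$ mistakes when $N>T$ [CLNSS24]. The dependence on $\beta$ above explains the difference.

> **Theorem 3.** Let $\epsilon=1/100$, $L^{-10}\le\delta\le1/L$ and $3\le N\le\exp(L/\log^{30}L)$. Against oblivious realisable adversaries, the optimal expected number of mistakes of an $(\epsilon,\delta)$-private online learner of $\mathrm{POINT}_N$ is $\Theta(L^{2/3}(\log N)^{1/3})$.

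The case $N=3$ shows that no oblivious adversary improves the lower bound of [San26] for this class. An adversary that watches the released hypotheses does improve it.

> **Theorem 4.** Let $\epsilon\le1/2$. Every online learner of $\mathrm{POINT}_3$ that is $(\epsilon,\delta)$-private under adaptive inputs makes $\Omega(\min\{\log T,1/\delta\})$ expected mistakes against some adaptive realisable adversary.

At $\delta=1/\log T$, this matches the upper bound of [LWY25] and separates the two adversary models on a three-element domain.

### 1.1 Problem setting and preliminaries

**Setting.** A stream is a vector $x\in\{0,1\}^T$, fixed independently of the algorithm's randomness. Write $n_t=x_1+\cdots+x_t$. Two streams are *neighbours* if they differ in one entry.

**Definition 1 (Private counter).** An online mechanism releases one output per round, using only the input read so far. It is $(\epsilon,\delta)$-private if the laws $P,P'$ of its complete output on any two neighbours satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. A counter is an online mechanism whose $t$th output $\hat n_t$ estimates $n_t$.

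**Definition 2 (Error at a fixed round).** A counter is $(\alpha,\beta)$-accurate for $n$ events if $\mathbb P[|\hat n_t-n_t|>\alpha]\le\beta$ for every $t$ and every stream with $n_T\le n$. Its root mean squared error is the maximum of $(\mathbb E(\hat n_t-n_t)^2)^{1/2}$ over the same rounds and streams.

**Definition 3 (Private online learning).** In round $r$, the learner releases a hypothesis $h_r$ and then receives a labelled example. It makes a mistake if $h_r$ mislabels the example. A stream is realisable if one function in the class labels all of it correctly. Privacy concerns $(h_1,\ldots,h_T)$ under replacement of one example.

An *oblivious* adversary fixes the stream in advance. An *adaptive* adversary chooses example $r$ after seeing $h_1,\ldots,h_{r-1}$. For privacy under adaptive inputs [JRSS23, LWY25], the adversary may offer two examples in one round of its choice. Its views when the learner receives the first or the second must be $(\epsilon,\delta)$-indistinguishable.

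Logarithms are natural, and hidden constants are absolute. We use basic composition and group privacy: changing $q$ entries gives parameters $(q\epsilon,\delta e^{q\epsilon}/\epsilon)$. We also use three standard facts.

**Fact 1 (AboveThreshold [DR14, Section 3.6]).** Add $\mathrm{Lap}(2/\epsilon)$ noise to a threshold, and independent $\mathrm{Lap}(4/\epsilon)$ noise to each of a sequence of sensitivity-one queries. The index of the first noisy query to reach the noisy threshold is $(\epsilon,0)$-private.

**Fact 2 (Binary tree mechanism [DNPR10, CSS11] with Gaussian noise).** Consider sequences of $n$ numbers, where neighbours differ by at most one in one entry. There is an $(\epsilon,\delta)$-private online mechanism whose error on each prefix sum is a centred Gaussian with standard deviation $O(\epsilon^{-1}\sqrt\lambda\log(2n))$.

**Fact 3 (Bernstein's inequality [BLM13, Theorem 2.10]).** Suppose independent variables $X_i$ satisfy $\sum_i\mathbb E|X_i|^p\le p!\,VR^{p-2}$ for all integers $p\ge2$. Then $|\sum_i(X_i-\mathbb EX_i)|\le2\sqrt{Vz}+Rz$ with probability at least $1-2e^{-z}$.

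### 1.2 Technical ideas

**The counter.** In the binary tree mechanism an event affects about $L$ nodes, although any one estimate reads only one of them. Suppose first that each node read by the estimate holds at most one event. We record a node's first event only if another event precedes the node inside its ancestor $g$ levels higher. Each event is then recorded on at most $g$ levels, and the noise in an estimate falls to about $\sqrt{gL}$.

The rule omits some events. However, two omitted nodes in the same estimate must be $g$ levels apart, so the bias is about $L/g$. Choosing $g=L^{1/3}$ gives error $L^{2/3}$.

Omitting a node with $m$ events costs $m$ times as much. Such a node is also easier to tell apart from an empty one. We use this to suppress the noise at almost all empty nodes, and we sample distant levels less often than close ones. Nodes with more than about $\lambda$ events can be detected outright. When this happens we restart the tree.

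**The lower bound.** We insert events into nested intervals, using about $g$ scales for each insertion. The distance from the event to the next interval is random. Hilbert's inequality shows that one such event changes the outputs up to that interval by only $O(1/g^2)$ in chi-squared divergence. A burst of $\lambda$ events changes them by $O(\lambda/g)$ in squared Hellinger distance.

A Rényi affinity to the outputs on the empty stream accumulates these costs. With $k$ insertions and $g\approx L/k$, the totals are $k^3/L^2$ and $k^2\lambda/L$. Setting each equal to $b$ gives the two terms of Theorem 2.

### 1.3 Related work

Cutting a sparse stream into segments privately, and counting the segments with a second counter, is due to [DNRR15]. That algorithm ignores the unfinished segment, which may hold $\Theta(L/\epsilon)$ events. Our main algorithmic contribution is to estimate this segment. Our stopping rule skips zero counts, as stability-based histograms do [KKMN09]. The telescoping estimator is an instance of multilevel Monte Carlo [Gil08]. The recent tight counting lower bounds of [BDL26, HL26] concern streams with no sparsity restriction.

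Nested intervals appear in the lower bounds of [CLNSS24, DSS24, San26]. From [San26] we take the comparison between an insertion and a later one that cannot yet have any effect. The second bound in Lemma 6 is an entropy version of the variance decomposition used there. The first uses the Hilbert matrix, the classical witness for the norm of triangular truncation [KP70]. For constant $\epsilon$ and $\beta$, the term $L^{2/3}$ is essentially Sanyal's bound. Its dependence on $\beta$ and the term $\sqrt{L\lambda b}$ are additions of this work.

Private online learners with $O(\log T)$ mistakes exist for all Littlestone classes [GL21, LWY25]. For a fixed finite class, matching lower bounds were known for concentrated learners [DSS24] and for polynomially small $\delta$ [LWY24]. Theorem 4 applies the argument of [CLNSS24] after a change of clock. The clock looks for rounds on which a mistake is likely, in the spirit of [Dru13].

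## 2 A counter for sparse streams

**Proof of Theorem 1.** We cut the stream into segments, estimate the count within the unfinished segment, and combine the two parts. Lemmas 1, 3, 4 and 5 are proved in Section 6.

A *node* of level $\ell$ is an interval $((i-1)2^\ell,i2^\ell]$. The binary expansion of $t$ partitions $(0,t]$ into a set $\mathcal D(t)$ of nodes. Their levels are distinct and smaller than $L'=\lfloor\log_2T\rfloor+1$. Each is a left child, and so is the largest node ending at its right endpoint.

**Step 1: cutting the stream into segments.**

**Lemma 1.** Consider a sequence of queries, each counting the events in a fixed set of rounds. Suppose every round belongs to at most $D$ of these sets. For $0<\epsilon',\delta'\le1$, there is an $(\epsilon',\delta')$-private stopping rule that never stops at a query of value zero and never passes a query of value at least $K$, where $K=O(\log(2D/\delta')/\epsilon')$.

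Within a segment, measure time from its start and run two such rules with parameters $(\epsilon/4,\delta^3)$.

- The first queries the largest node ending at the current round. Here $D=L'$, so its cap is $K_1=O(\lambda/\epsilon)$.
- The second queries the whole segment so far. Here $D=T$, so its cap is $K_2=O(L/\epsilon)$.

When either rule stops, the segment *closes*. A new one begins in the next round, with fresh randomness. Every closed segment contains an event. If a segment is still open after its round $t$, then
$$
\text{it holds fewer than }K_2\text{ events, and each }v\in\mathcal D(t)\text{ holds fewer than }K_1.\tag{1}
$$

The sequence of boundaries is $(\epsilon/2,\delta/2)$-private. To see this, take neighbours differing at round $s$ and decompose the probability of an output event according to the start $a\le s$ of the segment containing $s$. The history before $a$ has the same law on both streams. Given the end of that segment, so do the later boundaries. The end of a segment started at $a$ is $(\epsilon/2,2\delta^3)$-private.

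Only starts $a$ with fewer than $K_2$ events in $[a,s)$ contribute. Any run has at most $K_2+1$ such starts, because closed segments contain events. The additive terms therefore total at most $2\delta^3(K_2+1)\le\delta/2$, using $\delta\le\epsilon/L$.

**Step 2: counting inside a segment.** Put $\Lambda=\log L$, and note that $\Lambda\le\lambda\le L$.

**Lemma 2.** There is an $(\epsilon/4,0)$-private counter such that, whenever (1) holds at round $t$,
$$
\mathbb P[|\hat n_t-n_t|>u\alpha_0]\le\beta^u\quad\text{for all }u\ge1,
$$
where $\alpha_0=O\big(\epsilon^{-1}(L^{2/3}b^{1/3}+\Lambda^4\sqrt{L\lambda b})\big)$.

*Proof.* Give each event *mass* $\epsilon$, and let $\mu(v)$ be the mass of node $v$. The *$J$-window* of $v$ is the part of its ancestor $J$ levels higher that precedes $v$. Let $w_J(v)$ be its mass. This is nondecreasing in $J$, and $w_1(v)=0$ for $v\in\mathcal D(t)$.

Let $M=O(\lambda)$ be the least power of two above $\epsilon K_1$. For $m=1,2,4,\ldots,M$, define
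$$
\phi_1(y)=\min\{y,1\},\qquad\phi_m(y)=\min\{y,m\}-\min\{y,m/2\}\quad(m\ge2).
$$
These functions sum to $y$ on $[0,M]$. Let $g_m$ be the least power of two strictly above
$$
\min\{m^2(L/b)^{1/3},\ \sqrt{mL/b}\}.
$$
Then $2\le g_m=O(L)$. The counter has one component for each pair $(m,J)$ with $J\in\{2,4,\ldots,g_m\}$, so there are $O(\Lambda^2)$ components.

Fix a component. For $i=1,2,3$, let $\gamma_i(w)$ be $w/m-i$ clipped to $[0,1]$. Define a value and a score for each node:
$$
\begin{aligned}
F(v)&=\phi_m(\mu(v))\,\big[\gamma_2(w_J(v))-\gamma_2(w_{J/2}(v))\big],\\
G(v)&=\min\{\mu(v),m/2\}\,\big[\gamma_1(w_J(v))-\gamma_3(w_{J/2}(v))\big].
\end{aligned}
$$
We have $0\le F\le m$ and $0\le G\le m/2$. For a small absolute constant $c>0$, set
$$
\rho=c\Big(\Lambda^{-2}+\Big(\frac{J}{mg_m}\Big)^{1/16}\Big),\qquad
k=\Big\lceil\frac m{\Lambda^4}\Big\rceil,\qquad
H=\Big\lceil\frac Jk\Big\rceil,\qquad
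\eta=\frac\rho k.
$$
The sum of $\rho$ over all components is $O(c)$. Finally, put
$$
\pi(v)=\tfrac12\quad(m=1),\qquad\pi(v)=\tfrac12e^{\eta(G(v)-m/2)}\quad(m\ge2).
$$
If $m\ge2$ and $F(v)\ne0$, then $\mu(v)>m/2$, $w_J(v)>2m$ and $w_{J/2}(v)<3m$. These imply $G(v)=m/2$. Hence, in every component,
$$
F(v)\ne0\quad\Longrightarrow\quad\pi(v)=1/2.\tag{2}
$$

> **Algorithm 1: counting inside a segment.** All random choices are independent.
>
> 1. In each component, split the levels into consecutive blocks of $H$ levels. Choose one level uniformly from each block.
> 2. When a node $v$ on a chosen level ends, the component draws $B_v\sim\mathrm{Bernoulli}(\pi(v))$ and $\widetilde F(v)=F(v)+\mathrm{Lap}(1/\eta)$.
> 3. At round $t$, add up $2HB_v\widetilde F(v)$ over all components and all $v\in\mathcal D(t)$ on their chosen levels. Report the sum divided by $\epsilon$.

The analysis rests on two properties of windows. The first limits the influence of an event. The second limits the mass that a window test omits.

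**Lemma 3.** Let $m'\le m$, $i\in\{1,2,3\}$ and $A(v)=\min\{\mu(v),m'\}\gamma_i(w_J(v))$. Suppose any $J$ consecutive levels include at most $\kappa$ chosen levels. Adding one event changes the vector of values $A(v)$ on the chosen levels by at most $6\kappa\epsilon$ in $\ell_1$ norm.

**Lemma 4.** For every stream, round $t$ and integer $J\ge1$,
$$
\sum_{v\in\mathcal D(t)}\min\{\mu(v),m\}\,\mathbf 1\{w_J(v)<4m\}\le5m\lceil L'/J\rceil.
$$

*Privacy.* Fix the chosen levels. Any $J$ consecutive levels include at most $J/H+2\le3k$ of them. The value $F$ is a signed sum of at most four functions of the form in Lemma 3, and $G$ is a signed sum of two.

Since $\pi\le1/2$, the change in $\log(1-\pi)$ is at most the change in $\log\pi$. The privacy loss at a node is therefore at most $\eta$ times the total absolute change in $F$ and $G$. A component thus has privacy parameter at most $\eta\cdot6\cdot18k\epsilon=108\rho\epsilon$. For small $c$, these sum to at most $\epsilon/4$. This argument does not use (1).

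*Bias.* By (2), a component contributes $\sum_{v\in\mathcal D(t)}F(v)$ in expectation. The sum over $J$ telescopes, giving
$$
\epsilon\,\mathbb E\hat n_t=\sum_m\sum_{v\in\mathcal D(t)}\phi_m(\mu(v))\,\gamma_2(w_{g_m}(v)).
$$
By (1), replacing every factor $\gamma_2$ by one gives $\epsilon n_t$. Lemma 4 and the choice of $g_m$ now give
$$
\epsilon\,|\mathbb E\hat n_t-n_t|\le\sum_m5m\lceil L'/g_m\rceil
=O\Big(\sum_m\Big(\frac{L^{2/3}b^{1/3}}m+\sqrt{mLb}\Big)\Big)
=O\big(L^{2/3}b^{1/3}+\sqrt{L\lambda b}\big).
$$

*Fluctuations.* The quantity $\epsilon\hat n_t$ is a sum of independent terms, one for each block of each component. Put $R=2H(m+1/\eta)$. A term that is nonzero with probability $\sigma$ has $p$th absolute moment at most $\sigma\,p!\,R^p$. Thus Fact 3 applies with the largest $R$ and with
$$
V=\sum_{(m,J)}\frac{R^2}{H}\sum_{v\in\mathcal D(t)}\pi(v).
$$

**Lemma 5.** Under (1), $\max R=O(\Lambda^4\sqrt{L\lambda/b})$ and $V=O(L(L/b)^{1/3}+L\lambda\Lambda^7)$.

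Taking $z=2ub$ in Fact 3 and adding the bias proves Lemma 2. ∎

**Step 3: combining the parts.** Run a fresh copy of Algorithm 1 in each segment. Feed the exact counts of the first $n$ closed segments to the mechanism of Fact 2, with parameters $(\epsilon/4,\delta/2)$. Report its current estimate plus the estimate for the open segment, if there is one.

For fixed boundaries, one event affects one copy of Algorithm 1 and at most one input of the Gaussian mechanism. Composing with Step 1 gives $(\epsilon,\delta)$-privacy, even if the boundaries are released.

A stream with at most $n$ events has at most $n$ closed segments. Condition on the boundaries. The open segment satisfies (1), so Lemma 2 and Fact 2 give the error bound, after adjusting constants. Integrating the two tails at $\beta=1/16$ gives the bound on root mean squared error. ∎

## 3 Lower bounds for counting

### 3.1 Hiding events in nested intervals

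For $\xi>0$, $0<\theta\le1/2$ and an integer $g\ge1$, put
$$
\Delta=\min\Big\{1,\ \frac{42\,\theta e^{2\xi}}{g^2},\ \frac{8(\xi+1)}g\Big\}.
$$
The next lemma, proved in Section 7, bounds the effect of one insertion. In it, $\ell_s$ plays the role of the likelihood ratio for an insertion at position $s$.

**Lemma 6.** Let $\mathcal G_0\subseteq\cdots\subseteq\mathcal G_{2^g}$ be a filtration. Let $\ell_1,\ldots,\ell_{2^g}$ take values in $[0,e^\xi+1]$ and satisfy $\mathbb E[\ell_s\mid\mathcal G_{s-1}]=1$. There are an index $t$ and a distribution $\nu$ on $\{1,\ldots,t\}$ such that $X=\mathbb E[\sum_s\nu(s)\ell_s\mid\mathcal G_t]$ satisfies $\mathbb EX^{1-\theta}\ge1-\Delta$.

We also use the following inequality for $y,z\ge0$:
$$
(1-\theta)y+\theta z-y^{1-\theta}z^\theta\ge\theta(\sqrt y-\sqrt z)^2.\tag{3}
$$
It is a rearrangement of the weighted AM–GM inequality $y^{1-2\theta}(\sqrt{yz})^{2\theta}\le(1-2\theta)y+2\theta\sqrt{yz}$.

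**Proposition 1.** Consider a $(\xi,\delta')$-private online mechanism with binary outputs $Y_r$ and horizon at least $4^{gk}$. There are nonempty intervals $I_0\supseteq\cdots\supseteq I_k$ and independent random rounds $s_1,\ldots,s_k$, with $s_j$ inside $I_{j-1}$ and before $I_j$, for which the following holds.

For $j\le k$ and $r\in I_j$, let $p$ be the probability that $Y_r=1$ on the empty stream. Let $p'$ be this probability on the random stream with events at $s_1,\ldots,s_j$. Then
$$
(p')^{1-\theta}p^\theta+(1-p')^{1-\theta}(1-p)^\theta\ge(1-\Delta)^j-j\zeta,
\qquad\zeta=(\delta')^{1-\theta}+\frac{4e^\xi}{\sqrt{\theta2^g}}.\tag{4}
$$

*Proof.* Let $P$ be the output law on the empty stream. Let $Q_j$ be the output law after $j$ insertions, averaged over their positions. For any output law $Q$, define
$$
\Phi_Q(r)=\sum_{y\in\{0,1\}^r}Q(y)^{1-\theta}P(y)^\theta.
$$
By Hölder's inequality, merging outcomes can only increase such a sum. Hence $\Phi_Q$ is nonincreasing in $r$ and lies in $[0,1]$. For the same reason, $\Phi_{Q_j}(r)$ is at most the left side of (4).

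We construct $I_j=(a,a']$ of length $4^{g(k-j)}$ such that
$$
\Phi_{Q_j}(a')\ge(1-\Delta)^j-j\zeta,\qquad\Phi_{Q_j}(a)-\Phi_{Q_j}(a')\le2^{1-g}.\tag{5}
$$
For $j=0$, take $I_0=(0,4^{gk}]$, on which $\Phi_P\equiv1$. Suppose (5) holds for some $j<k$, and write $Q=Q_j$.

**Bounding the likelihood ratios.** Split $I_j$ into $2^g$ equal cells. Let $\mathcal G_s$ be generated by the outputs through the end of cell $s$, and $\mathcal G_0$ by those through round $a$. Let $Q^s$ be the output law with one more event, in the first round of cell $s$. It agrees with $Q$ on $\mathcal G_{s-1}$. On the support of $Q$, set
$$
\bar\ell_s=\min\{Q^s/Q,\ e^\xi\},\qquad
\ell_s=\bar\ell_s+1-\mathbb E_Q[\bar\ell_s\mid\mathcal G_{s-1}].
$$
The conditional expectation is at most one. So $\bar\ell_s\le\ell_s\le e^\xi+1$ and $\mathbb E_Q[\ell_s\mid\mathcal G_{s-1}]=1$.

The privacy inequality survives averaging over the earlier insertions, so $\mathbb E_Q\bar\ell_s\ge1-\delta'$. Both $Q\ell_s$ and $Q^s$ dominate the measure $Q\bar\ell_s$. They are therefore within total variation distance $\delta'$.

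**Choosing the insertion.** Let $Z_r=P(Y_{\le r})/Q(Y_{\le r})$. This is a supermartingale under $Q$, and $\Phi_Q(r)=\mathbb E_QZ_r^\theta$. Reweighting $Q$ by $Z_a^\theta/\Phi_Q(a)$ preserves conditional expectations given each $\mathcal G_s$. Lemma 6 under the reweighted law gives $t$, $\nu$ and $X$ with
$$
\mathbb E_Q[Z_a^\theta X^{1-\theta}]\ge(1-\Delta)\Phi_Q(a).\tag{6}
$$
If $\Phi_Q(a)=0$, any choice satisfies (6). Let $s_{j+1}$ be the first round of a cell drawn from $\nu$, and let $u$ be the last round of cell $t$.

**Controlling the earlier insertions.** Apply (3) with $y=1$ and $z=Z_u/Z_a$, multiply by $Z_a^\theta$, and take expectations. Outcomes with $Z_a=0$ contribute nothing. The supermartingale property and (5) give
$$
\mathbb E_Q\big[Z_a^\theta(1-\sqrt{Z_u/Z_a})^2\big]\le\frac{\Phi_Q(a)-\Phi_Q(u)}\theta\le\frac{2^{1-g}}\theta.
$$
Since $(1-z^\theta)_+\le|1-\sqrt z|$, Cauchy–Schwarz yields $\mathbb E_Q(Z_a^\theta-Z_u^\theta)_+\le\sqrt{2^{1-g}/\theta}$. For $\widetilde Q=Q\sum_s\nu(s)\ell_s$, inequality (6) and $X\le e^\xi+1$ now give
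$$
\Phi_{\widetilde Q}(u)=\mathbb E_Q[Z_u^\theta X^{1-\theta}]\ge(1-\Delta)\Phi_Q(a)-\frac{4e^\xi}{\sqrt{\theta2^g}}.
$$
Replacing $\widetilde Q$ by the true law $Q_{j+1}$ loses at most
$$
\sum_y\big(\widetilde Q(y)-Q_{j+1}(y)\big)_+^{1-\theta}P(y)^\theta\le(\delta')^{1-\theta},
$$
by Hölder's inequality. Thus $\Phi_{Q_{j+1}}(u)\ge(1-\Delta)^{j+1}-(j+1)\zeta$.

Finally, split cell $t$ into $2^g$ equal pieces. Some piece other than the first has a drop in $\Phi_{Q_{j+1}}$ of at most $1/(2^g-1)\le2^{1-g}$. It comes after $s_{j+1}$ and ends by round $u$. Taking it as $I_{j+1}$ restores (5). ∎

### 3.2 Lower bound for sparse streams

**Proof of Theorem 2.** Let $1\le\xi\le\lambda$ and $q\le\xi/\epsilon$. Group the rounds into blocks of length $q$. Define an auxiliary mechanism that copies each input bit into a whole block and reports whether the estimate at the end of the block exceeds $\alpha$.

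This mechanism is $(\xi,\delta')$-private with $\delta'=\delta e^\xi/\epsilon$. The hypotheses imply $\epsilon\ge T^{-1/3}$, so its horizon is at least $T^{1/3}$. Proposition 1 therefore applies with $g=\lfloor L/(5k)\rfloor$.

If $j\le k$ and $2\alpha<jq\le n$, accuracy gives $p\le\beta$ and $1-p'\le\beta$. This contradicts (4) whenever
$$
(1-\Delta)^k-k\zeta>\beta^\theta+\beta^{1-\theta}.\tag{7}
$$
Take $q=\min\{n,\lfloor\xi/\epsilon\rfloor\}$ and $j=\min\{k,\lfloor n/q\rfloor\}$. Then (7) implies
$$
\alpha\ge jq/2=\Omega(\min\{n,k\xi/\epsilon\}).
$$
We verify (7) for two choices of parameters. In both, $c>0$ is a small absolute constant.

**Short bursts.** Let $\xi=1$, $\theta=(\log4)/b$ and $k=\lfloor cL^{2/3}b^{1/3}\rfloor$. The right side of (7) is at most $1/2$, and
$$
k\Delta=O\big(k^3/(bL^2)\big)=O(c^3).
$$
Since $b\le\lambda$ and $\lambda b\le L$, we have $b\le\sqrt L$ and so $g=\Omega(L^{1/6})$. Also $\delta'\le eL^{-3}$. Thus $k\zeta\to0$ as $T\to\infty$, and (7) holds.

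**Long bursts.** Let $\xi=c\lambda$, $\theta=1/2$ and $k=\lceil\sqrt{Lb/\lambda}\,\rceil$. Then
$$
k\le2\sqrt{Lb/\lambda}\le2\sqrt L,\qquad
g\ge\tfrac1{20}\sqrt{L\lambda/b}\ge\tfrac1{20}\max\{\lambda,\sqrt L\}.
$$
It follows that $\Delta\le320c$ and $k\Delta\le640cb$. For small $c$, this gives $(1-\Delta)^k\ge e^{-b/200}$.

Since $1/\epsilon\le\delta^{-1/3}/L$, we have $\delta'\le\sqrt\delta/L$. The first part of $k\zeta$ is therefore at most $2\delta^{1/4}$. The second is $O(g\,e^{20cg}2^{-g/2})$, which is at most $e^{-g/5}\le e^{-\lambda/100}$ for large $T$. Using $b\le\lambda$, we obtain
$$
(1-\Delta)^k-k\zeta\ge e^{-b/200}\big(1-3e^{-\lambda/200}\big)>2e^{-b/2}.
$$
The last step holds for large $T$ because $b\ge\log16$ and $\lambda\ge3\log L$.

The two choices give $k\xi=\Omega(L^{2/3}b^{1/3})$ and $k\xi=\Omega(\sqrt{L\lambda b})$, respectively. ∎

## 4 Private online learning

### 4.1 Point functions against oblivious adversaries

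**Proof of Theorem 3.**

**Upper bound.** For each labelled example $(i,y)$, run the first segment of the counter from Section 2 on its occurrences. Use parameters $(\epsilon/2,L^{-11})$ and $\beta=1/(16N)$. Replacing an example affects two counters, so together they are $(\epsilon,\delta)$-private. In the stated range, Lemma 2 holds with $\alpha_0=\Theta(L^{2/3}(\log N)^{1/3})$.

If the counter for $(i,y)$ has closed its segment, predict $y$ at $i$, breaking conflicts arbitrarily. On a realisable stream this prediction is correct. If neither counter at $i$ has closed, predict one exactly when the estimate for $(i,1)$ exceeds that for $(i,0)$ by more than $2\alpha_0$.

Consider a negative point with $j$ earlier occurrences. A mistake requires one of its two estimates to err by more than $\alpha_0+j/2$ while (1) holds. This has probability at most $2\beta^{1+j/(2\alpha_0)}$. Summing over $j$ and over the points gives $O(N\beta\alpha_0)=O(\alpha_0)$.

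At the positive point, a mistake after $j\ge6\alpha_0$ occurrences requires an error above $j/4$. This has probability at most $2\beta^{j/(4\alpha_0)}$. So this point also contributes $O(\alpha_0)$.

**Lower bound.** Theorem 1 of [San26] gives $\Omega(\min\{L^{2/3},1/\delta\})$ expected mistakes for $\mathrm{POINT}_3$ when $\epsilon=1/100$ and $\delta\le1/4$. This covers bounded $N$, so assume $N\ge4^{16}$ and put $\beta=N^{-1/4}$.

Use $(N,0)$ as a dummy example. Split the horizon into $N-2$ epochs of at least $2\sqrt T$ rounds each, and fix their contents in order. In epoch $i$, let $p_r=\mathbb P[h_r(i)=1]$ when the fixed prefix is followed by dummies. We apply Proposition 1 to a subset of the rounds in this epoch, with $\xi=1$ and $Y_r=h_r(i)$. Each hypothesis is released before its example arrives, so (4) at index $j-1$ governs the prediction at $s_j$.

*Case 1: at least $\sqrt T$ rounds have $p_r\le\beta$.* Use these rounds, and let an event be the example $(i,1)$. Take
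$$
\theta=\frac{\log4}{\log(1/\beta)}\le\frac14,\qquad
k=\lfloor cL^{2/3}(\log N)^{1/3}\rfloor,\qquad g=\lfloor L/(5k)\rfloor.
$$
Then $k\Delta=O(c^3)$ and $g=\Omega(\log^{10}L)$. Also
$$
k\delta^{1-\theta}\le((\log N)/L)^{1/3}L^\theta\to0.
$$
For this limit, use $\theta\le1/4$ when $N\le L$, and $L^\theta=O(1)$ when $N>L$.

The right side of (4) is therefore at least $3/4$. Since $p^\theta\le1/4$, we get $1-p'\ge1/4$. Fix the best realisation of the insertions and fill the rest of the stream with dummies. The point function at $i$ realises this stream, and the learner makes at least $k/4$ expected mistakes.

*Case 2: at least $\sqrt T$ rounds have $p_r>\beta$.* Use these rounds, and let an event be $(i,0)$. Take $\theta=1/4$, $k=\lceil c\beta L^{2/3}\rceil$ and $g=\lfloor L^{1/3}/5\rfloor$.

Now $\Delta+\zeta=O(L^{-2/3})$, so the right side of (4) is at least $1-\beta/16$ for all $j<k$. Applying (3) to both values of $Y_r$ gives $(\sqrt p-\sqrt{p'})^2\le\beta/4$, and hence $p'\ge\beta/4$. Some realisation of the insertions thus causes $\Omega(\beta^2L^{2/3})$ expected mistakes in this epoch. Fix it and continue to the next epoch.

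If Case 1 never occurs, the point function at $N-1$ realises the whole stream. The expected number of mistakes is then $\Omega(\sqrt N\,L^{2/3})$, which suffices. ∎

### 4.2 Lower bound against adaptive adversaries

**Proof of Theorem 4.** If $\delta>1/10$, one example with a random label suffices. Otherwise, use $(3,0)$ as the dummy. Choose a label $B$ such that, on the dummy stream, with probability at least $1/2$ at least half the rounds have $h_r(1)\ne B$. We use only the dummy and $(1,B)$, so every stream is realisable.

**A clock driven by wrong predictions.** Let $z_r=\mathbf 1\{h_r(1)\ne B\}$, and define
$$
\omega_1=1/T,\qquad\omega_{r+1}=\min\{1,\ \omega_r(3/4+z_r)+1/T\}.
$$
The adversary knows $\omega_r$ before round $r$. Over any consecutive rounds, telescoping gives
$$
\sum_r\omega_r(z_r-1/4)\ge\sum_r(\omega_{r+1}-\omega_r-1/T)\ge-2.\tag{8}
$$
Lay the rounds end to end on the positive real line, giving round $r$ length $\omega_r$. Let $\tau$ be their total length.

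Suppose at least half the $z_r$ equal one, and the cap is attained $d$ times. Summing the increments of $\log\omega_r$ gives
$$
\log T\ge\tfrac T2\log\tfrac{21}{16}-d\log\tfrac74.
$$
Hence $d\ge T/5$ and $\tau\ge T/6$.

Call $(16(i-1),16i]$ *period* $i$, and say that the game *ends* in the period containing $\tau$. Given a set of nonadjacent periods, the adversary picks an independent uniform point in each. It plays $(1,B)$ in the rounds covering these points and dummies in all other rounds.

Adding a period changes at most one adaptively placed example. It therefore changes the law of $\tau$ by at most $(\epsilon,\delta)$. It does not affect the probability of ending before that period.

Suppose we add a period later than all those already selected. Consider a run without it that reaches the end of this period. The rounds lying wholly inside the period have total length at least $14$. By (8), those with $z_r=1$ have total length at least $3/2$. The runs with and without the insertion agree through the hypothesis at the insertion round. Therefore
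$$
\mathbb P[\text{mistake on the new insertion}]\ge\tfrac3{32}\,\mathbb P[\text{the run without it completes the period}].\tag{9}
$$

**Choosing the periods.** We follow the recursion of [CLNSS24] on this clock. Let
$$
k=\lfloor\min\{\log_5(T/10^4),\ 1/(10\delta)\}\rfloor.
$$
The first $\lfloor T/96\rfloor$ periods contain $100$ disjoint ranges of $5^k$ periods. Choose a range $I_0$ in which the dummy game ends with probability $p_0\le1/100$. The dummy game ends before $I_0$ with probability at most $1/2$.

For $j=0,\ldots,k-1$, select the first period of $I_j$. The probability of ending in $I_j$ becomes at most $2p_j+\delta$. Split $I_j$ into five equal ranges, and let $I_{j+1}$ be the least likely of the last four. Its probability satisfies $p_{j+1}\le(2p_j+\delta)/4$, so $p_j\le2^{-j}/100+\delta/2$. The selected periods are nonadjacent.

At each step, the probability of ending before or inside the current range is at most
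$$
\tfrac12+\sum_{j<k}(2p_j+\delta)\le\tfrac12+\tfrac4{100}+2k\delta<\tfrac34.
$$
By (9), each insertion causes a mistake with probability at least $3/128$. Later insertions do not change earlier mistakes, so the expected total is $\Omega(k)$. ∎

## 5 Open problems and discussion

Theorems 1 and 2 leave three gaps. When the second term dominates, they differ by up to a factor $\log^4L$. When $n>e^{\sqrt L}$, the cost of counting the closed segments can dominate, and Theorem 2 does not account for it. When $\beta<\delta$, the long-burst argument stops working, because the rare event on which the counter fails may be exempt from privacy. We do not know whether $\sqrt{L\lambda b}$ remains necessary there.

We have not optimised constants, and the improvement over the binary tree mechanism is asymptotic. A practical version would be valuable. It would also be interesting to obtain error $o(\log T)$ per query for $T$ threshold queries arriving in arbitrary order, where the lower bound of [CLNSS24] again concerns all queries together.

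## 6 Proofs of the lemmas for the counter

**Proof of Lemma 1.** Put $\tau=1+(8/\epsilon')\log(4(D+1)/\delta')$ and $K=2\tau$. Run AboveThreshold with threshold $\tau$, skipping queries of value zero. Force a stop at any query of value at least $K$.

By the Laplace tails, a query of value one causes a noisy stop with probability at most $\delta'/(4(D+1))$. The same bound holds for the probability that a query of value at least $K$ causes no noisy stop.

Let $x'$ be $x$ with one event added. As a reference, run ordinary AboveThreshold on the queries that are nonzero on $x$. This is a fixed list, so its laws on $x$ and $x'$ are within a factor $e^{\epsilon'}$ by Fact 1.

Couple our rule and the reference with the same noise. On either stream they can differ only in two ways: the first query of value at least $K$ causes no noisy stop, or one of at most $D$ additional queries of value one causes a stop. Each total variation distance is therefore at most $\delta'/4$. The additive privacy term is at most $(1+e^{\epsilon'})\delta'/4\le\delta'$. ∎

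**Proof of Lemma 3.** Increase the mass at round $s$ continuously by $\epsilon$. Each $A(v)$ is piecewise linear in the added mass. It suffices to bound the sum of the derivatives by $6\kappa$ wherever they exist.

*Nodes containing $s$.* The derivative is at most one. It vanishes unless $\mu(v)\le m$ and $w_J(v)>m$. Take the lowest node satisfying these conditions. Its ancestors at least $J$ levels higher contain its window, so they have mass above $m$. The contributing nodes therefore lie on $J$ consecutive levels, and their total contribution is at most $\kappa$.

*Nodes whose window contains $s$.* The derivative is at most $\min\{\mu(v),m\}/m$. It vanishes unless $m<w_J(v)<4m$. Arrange all the mass along a line in time order, and call the first $\min\{\mu(v),m\}$ units in $v$ its *head*. The heads of contributing nodes lie within the first $5m$ units after round $s$.

Suppose a point lies in the head of a contributing node. In every ancestor at least $J$ levels higher, more than $m$ units precede this point, so it is not in that ancestor's head. Almost every point thus lies in at most $\kappa$ contributing heads on chosen levels. Their total length is at most $5m\kappa$, so these nodes contribute at most $5\kappa$. ∎

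**Proof of Lemma 4.** Split the levels into $\lceil L'/J\rceil$ groups of $J$ consecutive levels. In one group, take the lowest $v\in\mathcal D(t)$ with $w_J(v)<4m$, if there is one.

Let $v'\in\mathcal D(t)$ be a higher node in the same group. Then $v'$ precedes $v$, and its parent contains $v$. This parent is at most $J$ levels above $v$, so $v'$ lies in the $J$-window of $v$. The higher nodes thus have total mass below $4m$, and $v$ adds at most $m$. ∎

**Proof of Lemma 5.** The parameters satisfy
$$
H\le J,\qquad Hm\le m+J\Lambda^4,\qquad1/\eta=O(m+\Lambda^2).
$$
Hence $R=O(m+J\Lambda^4)$. Both $m$ and $J$ are $O(\sqrt{L\lambda/b})$, using $\lambda b\le L$ for $m$. This proves the first claim.

For $m\ge2$, convexity of the exponential gives
$$
\pi(v)\le G(v)/m+e^{-\eta m/2}.
$$
This also holds for $m=1$, since $\eta\le1$. We bound the two resulting parts of $V$ separately.

*The score term.* The score vanishes unless $w_{J/2}(v)<4m$, and it is at most $\min\{\mu(v),m\}$. By (1), the total mass is $O(L)$. Together with Lemma 4, this gives
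$$
\sum_{v\in\mathcal D(t)}G(v)/m=O\big(L/\max\{J,m\}\big).
$$
Since $R^2/H=2R(m+1/\eta)$, a component contributes $O(L\Lambda^4(m+\Lambda^2))$. Summing over $J$ and $m$ gives $O(L\Lambda^5(\lambda+\Lambda^3))=O(L\lambda\Lambda^7)$.

*The exponential term.* A component contributes $O(LH(m+1/\eta)^2e^{-\eta m/2})$. If $m>\Lambda^4$, then $\eta m\ge c\Lambda^2/2$, and all other factors are polynomial in $L$. These components contribute $O(1)$ in total.

If $m\le\Lambda^4$, then $H=J$ and $\eta\ge c(J/(mg_m))^{1/16}$. Since $(1+z)^2e^{-z/2}=O(z^{-6})$ for $z>0$,
$$
(m+1/\eta)^2e^{-\eta m/2}=O(\eta^{-8}m^{-6})=O\big(m^{-11/2}\sqrt{g_m/J}\big).
$$
Multiplying by $LJ$ and summing over $J\le g_m$ gives $O(Lg_mm^{-11/2})$. Finally, $g_m\le2m^2(L/b)^{1/3}$, so the sum over $m$ is $O(L(L/b)^{1/3})$. ∎

## 7 Proof of the bound for one insertion

**Proof of Lemma 6.** Any choice has $X\ge0$ and $\mathbb EX=1$. We give one choice for each of the two nontrivial terms of $\Delta$.

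**A harmonic distribution.** The matrix with entries $1/(t-s+1/2)$ has operator norm at most $\pi$. This is Hilbert's inequality, and it follows from Parseval's identity because the kernel's Fourier series has modulus $\pi$ almost everywhere. Set
$$
W_t=\sum_{s=1}^{2^g}\frac{\ell_s-1}{t-s+1/2}.
$$
Since $|\ell_s-1|\le e^\xi$, we have $\sum_{t\le2^g}W_t^2\le\pi^22^ge^{2\xi}$ pointwise. So some $t>2^{g-1}$ has $\mathbb EW_t^2\le2\pi^2e^{2\xi}$.

Let $\nu(s)$ be proportional to $1/(t-s+1/2)$ for $s\le t$. Its normalising constant $S$ is at least $\log(2t+1)\ge g\log2$. The terms of $W_t$ with $s>t$ vanish when we condition on $\mathcal G_t$. Thus $X-1=\mathbb E[W_t\mid\mathcal G_t]/S$, and
$$
\mathbb E(X-1)^2\le42e^{2\xi}/g^2.
$$
For $y\ge0$, we have $y^{1-\theta}\ge y-\theta y\log y\ge y-\theta y(y-1)$. Hence $\mathbb EX^{1-\theta}\ge1-42\theta e^{2\xi}/g^2$.

**A uniform distribution at one scale.** For a dyadic interval $A\subseteq\{1,\ldots,2^g\}$, let $\ell_A$ be the average of $\ell_s$ over $s\in A$. Put $f(y)=y\log y$. Then $\mathbb Ef(\ell_A)$ is nonnegative at the root and at most $\xi+1$ at every leaf. Telescoping its average over the $g$ depths, we find an interval $A$ with left and right halves $A_1,A_2$ such that
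$$
\tfrac12\mathbb Ef(\ell_{A_1})+\tfrac12\mathbb Ef(\ell_{A_2})-\mathbb Ef(\ell_A)\le(\xi+1)/g.
$$
Since $f''(y)=1/y$,
$$
\frac{f(y)+f(z)}2-f\Big(\frac{y+z}2\Big)\ge\frac{(y-z)^2}{8\max\{y,z\}}\ge\frac{(\sqrt y-\sqrt z)^2}8.
$$
Both averages have mean one, so $\mathbb E\sqrt{\ell_{A_1}\ell_{A_2}}\ge1-4(\xi+1)/g$.

Let $t$ be the last index of $A_1$, and let $\nu$ be uniform on $A_1$. We have $\mathbb E[\ell_{A_2}\mid\mathcal G_t]=1$, so conditional Cauchy–Schwarz gives $\mathbb E\sqrt X\ge\mathbb E\sqrt{\ell_{A_1}\ell_{A_2}}$. By Jensen's inequality and $\mathbb E\sqrt X\le1$,
$$
\mathbb EX^{1-\theta}\ge(\mathbb E\sqrt X)^{2(1-\theta)}\ge(\mathbb E\sqrt X)^2\ge1-8(\xi+1)/g.\qquad∎
$$
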